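# Which Cascades Survive the Heat: Thermodynamic First-Order Transitions in Regularized Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning the $L_2$ regularization of a deep linear network produces a cascade of zero-temperature transitions. Ladewig, Ersoy and Wiesner asked whether these can be thermodynamic transitions of the Gibbs distribution. We answer this for first-order transitions when input, hidden and output dimensions grow proportionally, the covariances stay bounded and the input covariance stays well conditioned. Suppose the hidden width exceeds the sum of the input and output dimensions by a fixed fraction. Then some target produces a first-order transition at positive temperature if and only if the network has at least two hidden layers and the limiting input spectrum is not a single point. In that case we construct targets with any prescribed number of first-order transitions at low temperature. At each of them an extensive number of features changes at once, and Langevin dynamics needs a time exponential in the number of parameters to relax. The transitions persist under all small perturbations of the data, including Gaussian sampling noise at a large fixed ratio of sample size to dimension. The targets are built from quantum expanders; we do not claim that they are typical.

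## I. Introduction

In statistical physics, a phase transition is a singularity of the free energy that withstands thermal noise as the system grows. Many transitions reported in deep learning are of a weaker kind: they are level crossings in the minimal loss of a finite model. Regularized deep linear networks allow a rigorous comparison of the two notions.

Ziyin and Ueda [2], building on [3], showed that the zero-temperature onset of learning is continuous for one hidden layer and of first order for deeper networks. Ladewig, Ersoy and Wiesner [1] resolved the whole cascade for *aligned* data, where the right singular vectors of the input-output covariance are eigenvectors of the input covariance. The loss then splits into one Landau potential per feature, and each feature has its own transition. Later work classifies the onset for other regularizers [4], and noise-activated escape from metastable phases is studied in [5]. These results concern networks of fixed size. The Gibbs distribution of large linear networks has been analyzed in [6–8] with a fixed number of outputs, and hence of features.

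Whether the cascade has a thermodynamic counterpart is left open in [1]. We study this with a number of features proportional to the width, and ask:

- **(E) existence:** Which depths and input covariances admit first-order transitions at positive temperature?
- **(M) mechanism:** What changes at such a transition, and what separates the phases?
- **(R) robustness:** Do the transitions require finely tuned or infinite data?

**Summary of the Key Findings**

- **(E)** In sufficiently wide networks, first-order transitions are possible exactly when there are at least two hidden layers and the inputs are anisotropic (Theorem 1). For isotropic inputs, the kinks found in [1] disappear from the free energy per parameter at every positive temperature (Theorem 2).
- **(M)** With anisotropic inputs, suitable targets make features compete for overlapping output subspaces. At low temperature the network then exchanges one extensive family of features for another, and intermediate states are exponentially unlikely (Theorem 3).
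- **(R)** This happens on an operator-norm ball of data whose radius does not depend on the dimension.

The isotropic result adapts Guionnet's convexity argument for coupled matrix models [10], which rests on the asymptotics of spherical integrals [9, 11]. The construction is modeled on phase coexistence in the hard-core gas on bipartite expanders [12], with sites replaced by subspaces and the graph by a quantum expander [13–15]. The elimination of the first layer in Sec. II is familiar from multi-task feature learning [16].

### A. Model Setup & Data

The network has $n\ge2$ layers $\theta=(W^{(1)},\dots,W^{(n)})$, input dimension $d$, output dimension $p$ and hidden width $h$. Its macrostate is $\boldsymbol W=W^{(n)}\cdots W^{(1)}$. Write $\Sigma=\Sigma_{xx}$ and $\Gamma=\Sigma_{yx}$. Up to a constant, the loss is

$$
\mathcal L=\mathcal E(\boldsymbol W)+\beta\sum_{i=1}^n\|W^{(i)}\|_F^2,\qquad 
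\mathcal E(\boldsymbol W)=\operatorname{tr}[\boldsymbol W\Sigma\boldsymbol W^T]-2\operatorname{tr}[\Gamma^T\boldsymbol W].
$$

**Standing assumptions:** We let $d\to\infty$ at fixed depth, with $p/d\to\alpha_o>0$ and $h/d\to\alpha_h>0$. The operator norms $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are bounded, and the eigenvalue distribution of $\Sigma$ converges weakly to a law $\rho$. A *target* is a sequence of matrices $\Gamma$ with bounded operator norm. The inputs are *isotropic* if $\rho$ is a point mass.

**Gibbs distribution:** At temperature $T>0$, set

$$
\mathbb P(\mathrm d\theta)=Z^{-1}e^{-d\mathcal L/T}\,\mathrm d\theta,\qquad f_d(\beta)=-\frac{T}{d^2}\log Z. \tag{1}
$$

Lebesgue measure is normalized so that $\int e^{-d\|\theta\|^2/T}\mathrm d\theta=1$. In this scaling, loss and entropy both contribute at order $d^2$, the order of the number of parameters. The measure (1) is stationary for the Langevin dynamics, which is gradient flow with added white noise of amplitude $\sqrt{2T/d}$.

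The function $f_d$ is concave, and $f_d'=\langle\|\theta\|^2\rangle/d$. It is locally bounded uniformly in $d$, by Jensen's inequality and the bound $\mathcal E\ge-\operatorname{tr}[\Gamma\Sigma^{-1}\Gamma^T]$. Every subsequence therefore has a further subsequence that converges locally uniformly on $(0,\infty)$. We call any such limit a *limiting free energy*. A *first-order transition* is a value of $\beta$ at which a limiting free energy is not differentiable.

### B. Symmetries

Let $\beta_1\cdots\beta_n=\beta^n$. The substitution $W^{(i)}\to(\beta_i/\beta)^{1/2}W^{(i)}$ fixes $\boldsymbol W$ and turns the penalty into $\sum_i\beta_i\|W^{(i)}\|_F^2$. The law of $\boldsymbol W$ is unchanged, and

$$
f_d=\tilde f_d+\frac{T}{2d^2}\sum_iN_i\log(\beta/\beta_i). \tag{2}
$$

Here $\tilde f_d$ is the free energy with the new penalties and $N_i$ is the number of entries of $W^{(i)}$. We use the two choices

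$$
(1,\dots,1,z),\quad z=\beta^n,\qquad\text{and}\qquad(1,\gamma,\dots,\gamma),\quad\gamma=\beta^{n/(n-1)}.
$$

In both cases the correction in (2) converges to a smooth function of $\beta$, so it suffices to study $\tilde f_d$.

### C. Outline

Section II derives a Landau potential for arbitrary data. Section III states the theorems and explains the mechanisms, and Sec. IV discusses their scope. The proofs are in Apps. A and B.

## II. Matrix-Valued Landau Potential in the Absence of Alignment

Take $\beta_1=1$ and put

$$
B=W^{(n)}\cdots W^{(2)},\qquad K=BB^T=\sum_rk_ru_ru_r^T,\qquad\Sigma=\sum_i\kappa_ie_ie_i^T,
$$

with orthonormal bases $(u_r)$ and $(e_i)$. Let $\psi_\kappa(k)=k/(1+\kappa k)$ and $\psi_\Sigma(k)=k(\mathbb 1+k\Sigma)^{-1}$. Define

$$
\overline{\boldsymbol W}(K)=\sum_i\psi_{\kappa_i}(K)\Gamma e_ie_i^T=\sum_ru_ru_r^T\,\Gamma\,\psi_\Sigma(k_r),\qquad G(K)=\operatorname{tr}[\Gamma^T\overline{\boldsymbol W}(K)].
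$$

**Eliminating the first layer:** Completing the square in each vector $W^{(1)}e_i$ gives

$$
\mathcal E(\boldsymbol W)+\|W^{(1)}\|_F^2=-G(K)+\|(\boldsymbol W-\overline{\boldsymbol W}(K))\Sigma^{1/2}\|_F^2+\|W^{(1)}-W_*\|_F^2, \tag{3}
$$

where $W_*=B^T\sum_ru_ru_r^T\Gamma(\mathbb 1+k_r\Sigma)^{-1}$. Integrating the Gibbs weight over $W^{(1)}$ therefore leaves the factor

$$
e^{dG(K)/T}\prod_{i=1}^d\det(\mathbb 1+\kappa_iK)^{-1/2}. \tag{4}
$$

**Effective potential:** Put $q=1/(n-1)$ and $R=\sum_{i\ge2}\|W^{(i)}\|_F^2$. Hölder's inequality for Schatten quasi-norms and the AM–GM inequality give $R\ge(n-1)\operatorname{tr}K^q$. Equality holds for a balanced factorization of $B$. With penalties $(1,\gamma,\dots,\gamma)$ and $\lambda=(n-1)\gamma$, we obtain

$$
\mathcal L\ge\Phi(K)+\gamma\big(R-(n-1)\operatorname{tr}K^q\big)+\|(\boldsymbol W-\overline{\boldsymbol W}(K))\Sigma^{1/2}\|_F^2, \tag{5}
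$$

$$
\Phi(K)=\sum_ru_r^TH(k_r)u_r,\qquad H(k)=\lambda k^q\,\mathbb 1-\Gamma\psi_\Sigma(k)\Gamma^T. \tag{6}
$$

The value $\mathcal L=\Phi(K)$ is attained whenever $\operatorname{rank}K\le h$.

For aligned data the matrices $H(k)$ commute, and their eigenvalues play the role of the scalar potentials of [1]. In general they do not commute. The features then interact, because the $u_r$ must be orthogonal.

**Dependence on the data:** We have $\|\psi_\Sigma(k)\|\le\|\Sigma^{-1}\|$ and $\psi_\Sigma-\psi_{\Sigma'}=\psi_\Sigma(\Sigma'-\Sigma)\psi_{\Sigma'}$. Let $\Delta=\|\Gamma'-\Gamma\|_F+\|\Sigma'-\Sigma\|\,\|\Gamma\|_F$. Then, for all $K$,

$$
\|\overline{\boldsymbol W}'(K)-\overline{\boldsymbol W}(K)\|_F\le C\Delta,\qquad|\Phi'(K)-\Phi(K)|\le C\Delta\,(\|\Gamma\|_F+\|\Gamma'\|_F). \tag{7}
$$

The constant $C$ depends only on $\|\Sigma^{-1}\|$ and $\|\Sigma'^{-1}\|$.

## III. Phase Transitions of the Gibbs Distribution

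**Theorem 1 (dichotomy).** *Let $\alpha_h>1+\alpha_o$, and fix the input covariances $\Sigma$. There exist a target and a temperature $T>0$ with a first-order transition if and only if $n\ge3$ and $\rho$ is not a point mass.*

The two directions follow from Theorems 2 and 3.

### A. Rounded Cascades: 1 Hidden Layer or Isotropic Inputs

**Theorem 2 (rounding).** *Assume one of the following:*

1. *$n=2$ and $\alpha_h>1+\alpha_o$;*
2. *$n\ge2$, $\rho$ is a point mass, and $\alpha_h>\alpha_o$.*

*Then, for every target and every $T>0$, every limiting free energy is differentiable in $\beta$ with a locally Lipschitz derivative.*

**Overview:** In the first case, the law of $K$ is log-concave. In the second, the Gram matrices of the partial products form an open chain, with one spherical integral per link. Each link cancels half of the eigenvalue repulsion of the matrices it joins. The last layer belongs to only one link and keeps the other half. This remaining repulsion bounds the response to $\beta$, even though the loss has competing minima.

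### B. Cascade of Collective First-Order Transitions: Anisotropic Inputs

**Theorem 3 (collective cascade).** *Let $n\ge3$, let $\rho$ not be a point mass, and let $\alpha_o,\alpha_h>0$ be arbitrary. Fix $J\ge1$ and $0<\xi<1/8$. There exist*

- *a target $\Gamma$ and constants $c,\sigma,\omega,T_0>0$,*
- *disjoint compact intervals $\mathcal I_1<\dots<\mathcal I_J$ in $(0,\infty)$,*
- *for large $d$, matrices $\boldsymbol W_0,\dots,\boldsymbol W_J$ whose nonzero singular values are at least $\sigma$ and whose ranks decrease in equal steps $\ell\ge cd$,*

*with the following property. Replace the data by any $(\Sigma',\Gamma')$ with $\Sigma'$ symmetric and $\|\Sigma'-\Sigma\|,\|\Gamma'-\Gamma\|\le\omega$. Let $0<T\le T_0$ and $1\le i\le J$.*

*(a) Every limiting free energy has a first-order transition in $\mathcal I_i$, at which its derivative jumps by at least $c$.*

*(b) For large $d$ and every $\beta\in\mathcal I_i$, with Gibbs probability at least $1-e^{-cd^2/T}$,*

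$$
\|\boldsymbol W-\boldsymbol W_j\|_F^2\le\xi\sigma^2\ell\qquad\text{for }j=i-1\text{ or }j=i.
$$

*At the left endpoint of $\mathcal I_i$ this holds with $j=i-1$, and at the right endpoint with $j=i$. Every global minimizer satisfies the same statements.*

*(c) For large $d$, there is a $\beta\in\mathcal I_i$ at which the Langevin dynamics has spectral gap at most $e^{-cd^2/T}$.*

By Mirsky's inequality for singular values, (b) implies that the number of singular values of $\boldsymbol W$ above $\sigma/2$ is within $4\xi\ell$ of $\operatorname{rank}\boldsymbol W_j$. The number of learned features thus skips a range of order $d$.

**Overview:** Two distinct input variances suffice to make $H(k)$ positive semidefinite and singular on prescribed subspaces at prescribed values $k_a$. Features can occupy these subspaces at no cost. Overlapping subspaces cannot both be filled, since features are orthogonal.

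We arrange the overlaps along a bipartite graph and twist them by orthogonal matrices. A partial filling of both sides is efficient only if it is nearly invariant under all the twists. A quantum expander rules this out, so one side is filled and the other is empty. The regularization strength selects the side.

## IV. Discussion

### A. Connection to the Zero-Temperature Cascade

Take $n\ge3$, $p=d$, $\alpha_h>1$, $\Sigma=\mathbb 1$ and $\Gamma=\eta\mathbb 1$ with $\eta>0$. By [1], all $d$ features switch at the same $\beta$, and $\min\mathcal L/d$ has a kink. Theorem 2 shows that every positive temperature removes it. The intuition is that these features can be switched one at a time, at a loss cost of order one. In Theorem 3, every path between the two phases must instead raise the loss by order $d$ (App. B.4).

### B. Beyond the Alignment Condition and Infinite Data

The ball of data in Theorem 3 contains targets of full rank with simple singular values. The collective jump is therefore not caused by a degeneracy.

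The ball also contains empirical covariances. Realize $(\Sigma,\Gamma)$ by Gaussian data with bounded joint covariance. With $N_{\rm data}\ge C\omega^{-2}d$ samples, the empirical covariances lie in the ball with probability at least $1-e^{-c'd}$ [20]. So Theorem 3 holds almost surely for the training loss at a large fixed ratio $N_{\rm data}/d$.

Since $\rho$ may consist of two arbitrarily close atoms, arbitrarily weak anisotropy suffices. The constants then depend on $\rho$.

### C. What the Theorems Do Not Cover

Theorem 1 classifies input covariances, not individual targets. We do not decide the case of aligned anisotropic data, or of independent random targets. Theorem 2 allows higher-order transitions. Changes involving only $o(d)$ features need not be visible in the free energy per parameter. We do not prove that $f_d$ converges for general data; the statements hold for all of its subsequential limits.

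## V. Summary & Outlook

For wide linear networks with extensively many features, depth and input anisotropy together decide whether a first-order transition is possible at positive temperature. With isotropic inputs, thermal noise rounds the cascade. With any other limiting input spectrum and at least two hidden layers, suitable targets produce arbitrarily long cascades of stable thermodynamic transitions. The natural next question is whether a comparable competition between features arises for natural data or in nonlinear networks.

## Appendix A: Rounding (Proof of Theorem 2)

We use the penalties $(1,\dots,1,z)$. The temperature is fixed, $z$ ranges over a compact interval in $(0,\infty)$, and constants are uniform in $z$ and $d$. Put $B_i=W^{(n)}\cdots W^{(i)}$ and $K_i=B_iB_i^T$, so that $K_2=K$.

### 1. Confinement of the Spectra

**Lemma A.** *(i) If $n=2$, then $\langle\|W^{(2)}\|^4\rangle\le C$. (ii) If $\Sigma=\kappa\mathbb 1$ and $\alpha_h>\alpha_o$, there is an $M$ such that, with probability tending to one, all of $K_2,\dots,K_n$ have spectrum in $[1/M,M]$.*

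*Proof.* Given the other layers, $W^{(i)}$ is Gaussian with covariance operator at most $T/(2d\beta_i)$. Adding an independent centered Gaussian to its centered part gives a matrix with i.i.d. entries of that variance. By Jensen's inequality, the operator norm of the centered part has bounded moments. By Gaussian concentration, it is bounded with probability at least $1-e^{-cd}$. It remains to bound the conditional mean.

In case (i) the mean is $\Gamma W^{(1)T}(W^{(1)}\Sigma W^{(1)T}+z\mathbb 1)^{-1}$. Its norm is at most $\|\Gamma\Sigma^{-1/2}\|/(2\sqrt z)$, which proves (i).

In case (ii), write $\boldsymbol W=XW^{(i)}Y$, and let $x_j,y_l$ be the nonzero singular values of $X,Y$. In the corresponding singular bases, the mean is obtained by multiplying the entries of a compression of $\Gamma$ by

$$
\frac{x_jy_l}{\kappa x_j^2y_l^2+\beta_i}=\frac{1}{2\sqrt{\kappa\beta_i}\,\cosh\!\big(\log x_j+\log y_l+\frac12\log(\kappa/\beta_i)\big)}.
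$$

Its other entries vanish. The function $1/\cosh$ is the Fourier transform of a probability measure. This entrywise multiplication is therefore $(2\sqrt{\kappa\beta_i})^{-1}$ times an average of left and right multiplications by diagonal unitaries. So the mean has norm at most $\|\Gamma\|/(2\sqrt{\kappa\beta_i})$. Hence all layers have norm at most some $M_0$, with probability tending to one.

For the lower bound, fix $i\ge2$ and condition on other layers of norm at most $M_0$. The conditional covariance of $W^{(i)}$ is then at least $c/d$. Write $B_{i+1}=K_{i+1}^{1/2}O$, where $O$ has orthonormal rows; for $i=n$ take $K_{n+1}=O=\mathbb 1$.

For a unit vector $x\in\mathbb R^p$, the Gaussian vector $x^TOW^{(i)}\in\mathbb R^h$ has length at most $2\epsilon$ with probability at most $(C\epsilon)^h$. Take a union bound over an $\epsilon/M_0$-net of the sphere with at most $(3M_0/\epsilon)^p$ points. Since $h-p\ge cd$, a small fixed $\epsilon$ makes the total exponentially small. Outside this event, and when $\|W^{(i)}\|\le M_0$, we have $K_i\succeq\epsilon^2K_{i+1}$. ∎

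### 2. One Hidden Layer

By (4) and the Wishart change of variables, the density of $K$ on the positive definite cone is proportional to

$$
(\det K)^{(h-p-d-1)/2}\;\prod_{i=1}^d\big(\det\psi_{\kappa_i}(K)\big)^{1/2}\;e^{d(G(K)-z\operatorname{tr}K)/T}.
$$

Each $\psi_\kappa$ is operator concave. Hence $G(K)$ and $\log\det\psi_\kappa(K)$ are concave. The Hessian of the negative log-density in a direction $X$ is thus at least $\frac12(h-p-d-1)\operatorname{tr}[(K^{-1}X)^2]$.

The Brascamp–Lieb inequality [17] states that $\operatorname{Var}\phi\le\langle\nabla\phi\cdot(\nabla^2U)^{-1}\nabla\phi\rangle$ for a density $e^{-U}$ with $\nabla^2U\succ0$. Together with Lemma A(i), it gives

$$
0\le-\tilde f_d''(z)=\frac{\operatorname{Var}(\operatorname{tr}K)}{T}\le\frac{2\langle\operatorname{tr}K^2\rangle}{T(h-p-d-1)}\le C.
$$

Every limit therefore has a Lipschitz derivative.

### 3. Isotropic Inputs

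Let $\rho=\delta_\kappa$. Replacing $\Sigma$ by $\kappa\mathbb 1$ changes the logarithm of (4) by at most

$$
\frac dT\|\Gamma\|^2\sum_i|\kappa_i^{-1}-\kappa^{-1}|+\frac p2\sum_i|\log(\kappa_i/\kappa)|=o(d^2),
$$

uniformly in $K$. We may thus assume $\Sigma=\kappa\mathbb 1$.

Write $\mathcal S(\mu)=\iint\log|x-y|\,\mathrm d\mu\,\mathrm d\mu$. We use two published results.

**(F1) Spherical integrals** ([9]; [10, Property 2.2 of the arXiv version]). Let $A,A'$ be uniformly bounded real symmetric $p\times p$ matrices whose spectral distributions converge to $\mu,\nu$. With Haar measure on $O(p)$,

$$
p^{-2}\log\int e^{\frac p2\operatorname{tr}[AOA'O^T]}\,\mathrm dO\longrightarrow I(\mu,\nu).
$$

The convergence is uniform, and $I$ is weakly continuous, for measures supported in a fixed compact set. If $\mathcal S(\mu)$ and $\mathcal S(\nu)$ are finite, then

$$
I(\mu,\nu)+\tfrac14\mathcal S(\mu)+\tfrac14\mathcal S(\nu)=-\frac14\inf\int_0^1\!\!\int\Big(\frac{j^2}{\varrho}+\frac{\pi^2}{3}\varrho^3\Big)\mathrm dx\,\mathrm dt+\frac14\int x^2\,\mathrm d(\mu+\nu)+\text{const}.
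$$

The infimum is over flows with $\partial_t\varrho+\partial_xj=0$ that lead from $\mu$ to $\nu$.

The action is convex and the constraints are linear, so the left side is jointly concave in $(\mu,\nu)$. Approximating $\nu$ by measures of finite energy shows that $I(\cdot,\nu)+\frac14\mathcal S(\cdot)$ is concave for every compactly supported $\nu$.

**(F2) Coulomb gases** [18, 19]. Let $\Xi$ be a weakly continuous function of the empirical measure of $p$ points in a compact interval. Then

$$
p^{-2}\log\int e^{p^2\Xi}\prod_{j<l}|x_j-x_l|\,\mathrm dx\longrightarrow\max_\mu\big(\Xi(\mu)+\tfrac12\mathcal S(\mu)\big).
$$

The same holds jointly for finitely many such gases.

**The chain:** Under the Gaussian weights, $K_i$ given $K_{i+1}$ is a Wishart matrix. By (4), and up to a factor independent of $z$, the partition function is the integral over $K_2,\dots,K_n$ of

$$
e^{-\frac{dz}{T}\operatorname{tr}K_n}\prod_{i=2}^n(\det K_i)^{\frac{h-p-1}2}\;\prod_{i=2}^{n-1}\frac{e^{-\frac dT\operatorname{tr}[K_{i+1}^{-1}K_i]}}{(\det K_{i+1})^{h/2}}\;\cdot\;\frac{e^{\frac dT\operatorname{tr}[\Gamma\Gamma^T\psi_\kappa(K_2)]}}{\det(\mathbb 1+\kappa K_2)^{d/2}}.
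$$

By Lemma A(ii), restricting all spectra to $[1/M,M]$ changes the integral by a factor tending to one. Integrate over the eigenvectors of $K_n,\dots,K_2$, in this order. Each step produces one spherical integral.

Put $\tau=2/(\alpha_oT)$ and $\chi(x)=-\tau/x$. Pass to a further subsequence along which the spectral distribution of $\tau\Gamma\Gamma^T$ converges to some $\nu$. By (F1) and (F2), the limit of $\tilde f_d$ equals $\text{const}-T\alpha_o^2F(z)$, where

$$
F(z)=\max_{\mu_2,\dots,\mu_n}\Big\{\Psi-\frac{\tau z}2\int x\,\mathrm d\mu_n\Big\},
$$

$$
\Psi=\frac12\sum_{i=2}^n\mathcal S(\mu_i)+\sum_{i=2}^{n-1}I(\chi_*\mu_{i+1},\mu_i)+I\big((\psi_\kappa)_*\mu_2,\nu\big)+\text{a continuous linear functional}.
$$

The measures live on $[1/M,M]$. Maximizers exist by upper semicontinuity, and they have finite energy.

**Concavity:** A Möbius map $\phi$ satisfies $|\phi(x)-\phi(y)|^2=|x-y|^2|\phi'(x)\phi'(y)|$. Hence $\mathcal S(\phi_*\mu)-\mathcal S(\mu)$ is linear in $\mu$. This applies to both $\chi$ and $\psi_\kappa$. Each $\mu_i$ with $i<n$ occurs in two terms $I$, and $\mu_n$ occurs in one. By (F1), $\Psi-\frac14\mathcal S(\mu_n)$ is therefore jointly concave.

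Let $(\mu_i)$ and $(\mu_i')$ be maximizers at $z$ and $z'$, and put $y=\int x\,\mathrm d(\mu_n-\mu_n')$. On $[-1,1]$ we have the Chebyshev expansion $\log|x-x'|=-\log2-\sum_{l\ge1}\frac2lT_l(x)T_l(x')$. Rescaling it to $[0,M]$ and keeping the first term gives $-\mathcal S(\mu_n-\mu_n')\ge8y^2/M^2$. Testing the average of the two maximizers at $(z+z')/2$ now yields

$$
F\Big(\frac{z+z'}2\Big)-\frac{F(z)+F(z')}2\ \ge\ \frac{y^2}{2M^2}+\frac\tau8(z-z')y\ \ge\ -\frac{M^2\tau^2}{128}(z-z')^2.
$$

So $F$ is semiconcave. It is also convex, being a maximum of affine functions. Hence it has a Lipschitz derivative. ∎

## Appendix B: Collective Cascade (Proof of Theorem 3)

We use the penalties $(1,\gamma,\dots,\gamma)$. Since $n\ge3$, we have $0<q<1$. Fix $\kappa_-<\kappa_+$ in the support of $\rho$, and write $\psi_\pm=\psi_{\kappa_\pm}$.

### 1. Scalar Wells

Call a function $V(k)=k^q-\eta^-\psi_-(k)-\eta^+\psi_+(k)$ with real coefficients a *profile*. It can be written as $V=k^q(1-A/g)$, where

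$$
g(k)=k^{q-1}(1+\kappa_-k)(1+\kappa_+k),\qquad A(k)=\eta^-(1+\kappa_+k)+\eta^+(1+\kappa_-k).
$$

Every affine function $A$ arises in this way. Any two distinct positive numbers are therefore zeros of a unique profile. Every profile is asymptotic to $k^q$ at $0$ and at $\infty$.

**Lemma B.** *There are infinitely many $k_*>0$, called wells, for which some profile with $\eta^\pm>0$ satisfies $V(k_*)=0$, $V''(k_*)>0$, and $V>0$ elsewhere on $(0,\infty)$.*

*Proof.* For $\kappa\in(\kappa_-,\kappa_+)$, let $\varphi(\kappa)=\max_{k>0}(1+\kappa k)/g(k)$. The maximum is attained, because the ratio tends to zero at both ends. The function $\varphi$ is convex, so it is differentiable outside a countable set.

At a point of differentiability, every maximizer satisfies $k/g(k)=\varphi'$ and $1/g(k)=\varphi-\kappa\varphi'$. The maximizer $k_*$ is thus unique. The line $A(k)=(1+\kappa k)/\varphi(\kappa)$ lies below $g$, touches it only at $k_*$, and has $\eta^\pm>0$.

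This line is the tangent to $g$ at $k_*$, so different $\kappa$ give different $k_*$. Finally, $k^{3-q}g''(k)$ is a nonzero quadratic polynomial. Discarding at most two points ensures $g''(k_*)>0$, and hence $V''(k_*)>0$. ∎

### 2. The Target

**(F3) Expanders.** There are absolute constants $L\ge2$ and $c_0>0$ such that, for every $m$, some $U_1,\dots,U_L\in O(m)$ satisfy

$$
\sum_{l=1}^L\|X-U_lXU_l^T\|_F^2\ge c_0\Big\|X-\frac{\operatorname{tr}X}{m}\mathbb 1\Big\|_F^2\qquad\text{for all }X\in\mathbb R^{m\times m}. \tag{8}
$$

Indeed, Kassabov [15] proved that the symmetric groups have generating sets of bounded size whose Cayley graphs have a uniform spectral gap. The gap passes to every unitary representation, on the complement of its invariant vectors. As in [14], apply this to conjugation by the $m$-dimensional standard representation of $S_{m+1}$. That representation is real and absolutely irreducible, so the invariant matrices are the scalars.

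**Graph:** Take $J$ disjoint complete bipartite graphs. The $i$-th has sides $\mathcal A_i=\{a,a'\}$ and $\mathcal B_i=\{b_0,\dots,b_L\}$. Label its edges by

$$
U_{ab_l}=\mathbb 1,\qquad U_{a'b_l}=U_l,\qquad U_0=\mathbb 1,
$$

with the transposed label on a reversed edge. There are $s=J(L+3)$ vertices in total.

Assign distinct wells $k_a$ to all vertices, with those of $\mathcal B_i$ larger than those of $\mathcal A_i$. Then

$$
\Delta_i:=\sum_{b\in\mathcal B_i}k_b^q-\sum_{a\in\mathcal A_i}k_a^q>0.
$$

Let $V_{aa}$ be the profile of Lemma B for $k_a$. For $a\ne b$, let $V_{ab}$ be the profile that vanishes at $k_a$ and $k_b$. Denote the coefficients by $\eta^\pm_{ab}$. Comparing the behavior at $0$, $k_a$, $k_b$ and $\infty$ gives

$$
|V_{ab}|\le C\sqrt{V_{aa}V_{bb}}\quad\text{on }(0,\infty). \tag{9}
$$

Until App. B.4 says otherwise, constants $c,C>0$ do not depend on $m$, $d$, or the parameters $\delta,t$ introduced below.

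**Subspaces:** Let $\Theta$ be the $sm\times sm$ block matrix with $\Theta_{aa}=\mathbb 1$, $\Theta_{ab}=\epsilon U_{ab}$ on edges, and zero blocks elsewhere. For small $\epsilon$ we have $\frac12\preceq\Theta\preceq2$. Let $Y=\Theta^{1/2}$, with block columns $Y_a$. Then $Y_a^TY_b=\Theta_{ab}$, and $\Pi_a=Y_aY_a^T$ is an orthogonal projection of rank $m$.

Define symmetric matrices $Q_\pm$ by

$$
Y^TQ_\pm Y=(\eta^\pm_{ab}\Theta_{ab})_{a,b}.
$$

For small $\epsilon$ they satisfy $c\preceq Q_\pm\preceq C$. Embed $\mathbb R^{sm}$ in $\mathbb R^p$, extend these matrices by zero, and put

$$
H_0(k)=k^q\mathbb 1-\psi_-(k)Q_--\psi_+(k)Q_+.
$$

Then $Y_a^TH_0(k)Y_b=V_{ab}(k)\Theta_{ab}$, and in particular $H_0(k_a)Y_a=0$.

Write $u=\sum_aY_ay_a+y_0$ with $y_0\perp\mathbb R^{sm}$. By (9), we can fix $\epsilon>0$, independent of $m$, such that also

$$
u^TH_0(k)u\ge\tfrac12\sum_aV_{aa}(k)|y_a|^2+k^q|y_0|^2.
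$$

Choose disjoint compact intervals $\mathcal U_a\subset(0,\infty)$ with $k_a$ in the interior of $\mathcal U_a$. For a unit vector $u$, define the defect

$$
D(k,u)=\begin{cases}(k-k_a)^2+|(\mathbb 1-\Pi_a)u|^2,&k\in\mathcal U_a,\\ k^q,&k\notin\bigcup_a\mathcal U_a.\end{cases}
$$

On $\mathcal U_a$ we have $V_{aa}\ge c(k-k_a)^2$, while $k^q$ and all other $V_{bb}$ are at least $c$. Outside these intervals, every $V_{bb}$ is at least $ck^q$. Hence

$$
u^TH_0(k)u\ge c\,D(k,u). \tag{10}
$$

**Tilt:** For $t\in[0,J+1]$, put $w_a(t)=w_a-tk_a^q$ and $w(S,t)=\sum_{a\in S}w_a(t)$. Choose the constants $w_a$ so that $w_a(t)\ge1$ throughout and

$$
w(\mathcal B_i,t)-w(\mathcal A_i,t)=(i-t)\Delta_i.
$$

This is one linear condition per component, and it has solutions with all $w_a$ arbitrarily large.

Define $\Lambda\succeq0$ on $\mathbb R^{sm}$ by requiring $Y^T\Lambda Y$ to be block diagonal with blocks $w_a\psi_-(k_a)^{-1}\mathbb 1$. Let $\Sigma^\circ$ be an input covariance that equals $\kappa_-$ on one $sm$-dimensional subspace and $\kappa_+$ on another. For small $\delta>0$, let $\Gamma$ act on these two subspaces as

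$$
(Q_-+\delta\Lambda)^{1/2}\qquad\text{and}\qquad Q_+^{1/2},
$$

and as zero on their orthogonal complement. Then $\|\Gamma\|\le C$ and $\|\Gamma\|_F^2\le Cm$. For the data $(\Sigma^\circ,\Gamma)$ and $\lambda=1+\delta t$, the potential (6) is

$$
H(k)=H_0(k)+\delta\big(tk^q\mathbb 1-\psi_-(k)\Lambda\big). \tag{11}
$$

**Phases:** Let $S$ be a union of one side from each component. The projections $\Pi_a$ with $a\in S$ are mutually orthogonal. So $K_S=\sum_{a\in S}k_a\Pi_a$ has $\Phi(K_S)=-\delta m\,w(S,t)$. Put

$$
e(t)=\min_S\Phi(K_S),\qquad S_j=\bigcup_{i\le j}\mathcal A_i\cup\bigcup_{i>j}\mathcal B_i,\qquad\boldsymbol W_j=\overline{\boldsymbol W}(K_{S_j}).
$$

The range of $\boldsymbol W_j$ lies in that of $K_{S_j}$, and

$$
\boldsymbol W_j\boldsymbol W_j^T\succeq\psi_+(K_{S_j})\,Q_+\,\psi_+(K_{S_j})\succeq c\,\psi_+(K_{S_j})^2.
$$

Hence $\operatorname{rank}\boldsymbol W_j=m|S_j|$, and the ranks decrease in steps $\ell=(L-1)m$. The nonzero singular values are at least some $\sigma>0$ that is independent of $\delta$ and $m$.

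### 3. Rigidity of the Low-Loss States

**Proposition C.** *For the data $(\Sigma^\circ,\Gamma)$ and small $\delta$, every $K\succeq0$ satisfies $\Phi(K)\ge e(t)-C\delta^2m$. Suppose that $|t-i|\le1/3$ and $\Phi(K)\le e(t)+\delta^2m$. Then, for $j=i-1$ or $j=i$,*

$$
|\operatorname{tr}K^q-\operatorname{tr}K_{S_j}^q|+\|\overline{\boldsymbol W}(K)-\boldsymbol W_j\|_F^2\le C\delta^{1/2}m.
$$

*Here $j=i-1$ if $t=i-1/3$, and $j=i$ if $t=i+1/3$.*

*Proof.* Let $D=\sum_rD(k_r,u_r)$, and let $E_a$ be the spectral projection of $K$ for the interval $\mathcal U_a$. Define

$$
P_a=Y_a^TE_aY_a,\qquad x_a=\operatorname{tr}P_a/m.
$$

Then $0\preceq P_a\preceq\mathbb 1$. Since $\|(\mathbb 1-\Pi_a)E_a\|_F^2\le D$, we have

$$
0\le\operatorname{tr}E_a-mx_a\le D,\qquad\operatorname{tr}[P_a-P_a^2]=\|\Pi_aE_a(\mathbb 1-\Pi_a)\|_F^2\le D. \tag{12}
$$

*Step 1: loss in terms of occupations.* For $k\in\mathcal U_a$, the tilt in (11) contributes $-\delta w_a(t)+O(\delta\sqrt{D(k,u)})$ to $u^TH(k)u$. For other $k$ it contributes $O(\delta k^q)$, because $\psi_-(k)\le Ck^q$. Combine this with (10) and use $C\delta\sqrt x\le\frac c2x+C'\delta^2$. Summing over the eigenvectors and applying (12) gives, for small $\delta$,

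$$
\Phi(K)\ge cD-\delta m\sum_aw_a(t)x_a-C\delta^2m. \tag{13}
$$

*Step 2: exclusion along an edge.* For an edge $ab$,

$$
0=E_aE_b=E_a(\mathbb 1-\Pi_a)E_b+E_a\Pi_a(\mathbb 1-\Pi_b)E_b+E_a\Pi_a\Pi_bE_b.
$$

Therefore

$$
\epsilon^2\operatorname{tr}[P_aU_{ab}P_bU_{ab}^T]=\|E_a\Pi_a\Pi_bE_b\|_F^2\le4D.
$$

Put $X_{ab}=P_a+U_{ab}P_bU_{ab}^T-\mathbb 1$. Expanding the square and using $P_a^2\preceq P_a$ and $P_b^2\preceq P_b$ gives

$$
\|X_{ab}\|_F^2\le m(1-x_a-x_b)+8D/\epsilon^2. \tag{14}
$$

*Step 3: summing over edges.* In one component, call the heavier side $\mathcal X$ and the other side $\mathcal Y$. Their total weights at the given $t$ are $w_{\mathcal X}\ge w_{\mathcal Y}$. Suppressing $t$, we have the identity

$$
w_{\mathcal X}-\sum_{a\in\mathcal X\cup\mathcal Y}w_ax_a=\sum_{a\in\mathcal X,\,b\in\mathcal Y}\frac{w_aw_b}{w_{\mathcal X}}(1-x_a-x_b)+\Big(1-\frac{w_{\mathcal Y}}{w_{\mathcal X}}\Big)\sum_{a\in\mathcal X}w_a(1-x_a).
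$$

Insert this and (14) into (13). For small $\delta$, the term $C\delta D/\epsilon^2$ is absorbed, and

$$
\Phi(K)-e(t)+C\delta^2m\ \ge\ cD+c\delta\sum_{\rm edges}\|X_{ab}\|_F^2+\delta m\sum_{\rm components}\Big(1-\frac{w_{\mathcal Y}}{w_{\mathcal X}}\Big)\sum_{a\in\mathcal X}(1-x_a).
$$

All terms on the right are nonnegative, which proves the first claim.

Now assume $\Phi(K)\le e(t)+\delta^2m$. Then $D\le C\delta^2m$, and $\|X_{ab}\|_F^2\le C\delta m$ on every edge. In every component $i'$ with $|t-i'|\ge1/3$, we also get $x_a\ge1-C\delta$ on the heavier side.

*Step 4: expansion excludes mixtures.* Write $\approx$ when the squared Frobenius distance is at most $C\delta m$. In any component, the edges at $a$ give $P_{b_l}\approx\mathbb 1-P_a$. The edges at $a'$ then give $P_{a'}\approx U_lP_aU_l^T$ for $l=0,\dots,L$. Comparing with $l=0$ shows $P_a\approx U_lP_aU_l^T$ for all $l$. By (8), $P_a\approx x_a\mathbb 1$. With (12),

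$$
mx_a(1-x_a)=\operatorname{tr}[P_a-P_a^2]+\|P_a-x_a\mathbb 1\|_F^2\le C\delta m.
$$

So $x_a$ is within $C\delta$ of $0$ or $1$. On every edge, moreover, $|x_a+x_b-1|=|\operatorname{tr}X_{ab}|/m\le C\delta^{1/2}$. Hence there is a union of sides $S$, one from each component, with

$$
|x_a-1_S(a)|\le C\delta^{1/2}\qquad\text{for all vertices }a.
$$

By Step 3, $S$ contains the heavier side of every component $i'$ with $|t-i'|\ge1/3$. So $S$ is $S_{i-1}$ or $S_i$, with the stated choice at the endpoints.

*Step 5: order parameters.* By Cauchy–Schwarz and (12),

$$
\operatorname{tr}K^q=\sum_ak_a^q\operatorname{tr}E_a+O(D+\sqrt{mD})=\operatorname{tr}K_S^q+O(\delta^{1/2}m).
$$

Next, $\psi_\pm$ is Lipschitz and $\psi_\pm(k)^2\le Ck^q$. Hence $\|\psi_\pm(K)-\sum_a\psi_\pm(k_a)E_a\|_F^2\le CD$. Also, by (12),

$$
\|E_a-1_S(a)\Pi_a\|_F^2\le m|x_a-1_S(a)|+D.
$$

Together these give $\|\psi_\pm(K)-\psi_\pm(K_S)\|_F^2\le C\delta^{1/2}m$. Since $\|\Gamma\|\le C$, the bound on $\overline{\boldsymbol W}(K)$ follows. ∎

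### 4. From the Loss Landscape to the Gibbs Distribution

**The actual data:** For a given $\delta$, choose $\omega_0>0$ small. Since $\kappa_\pm$ lie in the support of $\rho$, a positive fraction of the eigenvalues of $\Sigma$ lies within $\omega_0$ of each of them. Take $m=\lfloor m_0d\rfloor$, with $m_0>0$ so small that $sm$ is at most $p$, $h$ and both eigenvalue counts.

Obtain $\Sigma^\circ$ from $\Sigma$ by moving $sm$ eigenvalues from each window to $\kappa_\pm$. This fixes $\Gamma$. Put $\omega=\omega_0\sqrt{m_0}/2$.

Any data $(\Sigma',\Gamma')$ as in Theorem 3 satisfy $\|\Sigma'-\Sigma^\circ\|\le2\omega_0$ and $\|\Gamma'-\Gamma\|_F\le\omega_0\sqrt m$. By (7), for $\omega_0$ small enough in terms of $\delta$, we have for all $K$

$$
|\Phi'(K)-\Phi(K)|\le\tfrac14\delta^2m,\qquad\|\overline{\boldsymbol W}'(K)-\overline{\boldsymbol W}(K)\|_F^2\le\delta m.
$$

From now on, $\mathcal L$ is the loss for $(\Sigma',\Gamma')$.

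Choose a balanced $B$ for a $K_S$ that attains $e(t)$, and take $W^{(1)}=W_*$. This gives a point $\theta_0$ with $\mathcal L(\theta_0)\le e(t)+\frac14\delta^2m$. Its layers have bounded operator norm, because $K_S$ has at most $s+1$ distinct eigenvalues. Put

$$
\Omega=\{\theta:\ \mathcal L(\theta)\le e(t)+\tfrac34\delta^2m\}.
$$

This set contains all global minimizers.

Let $|t-i|\le1/3$ and $\theta\in\Omega$. By (5), $\Phi(K)\le e(t)+\delta^2m$. By the lower bound in Proposition C, the last two terms of (5) are at most $C\delta^2m$. Hence, with $j$ as in the proposition,

$$
|R-(n-1)\operatorname{tr}K_{S_j}^q|+\|\boldsymbol W-\boldsymbol W_j\|_F^2\le C\delta^{1/2}m. \tag{15}
$$

The constant $C$ is independent of $\delta$, $\omega_0$ and $m_0$. Fix $\delta$ so small that the right side is less than both $\xi\sigma^2\ell$ and $\frac14m\min_i\Delta_i$. This also fixes $\omega_0$, $m_0$ and $\omega$, and constants may now depend on all of them.

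We have $\operatorname{tr}K_{S_{i-1}}^q-\operatorname{tr}K_{S_i}^q=m\Delta_i$. So there are numbers $0<r_-<r_+$, independent of $d$, such that on $\Omega$ and for large $d$,

$$
R\ge r_+d\ \text{ if }j=i-1,\qquad R\le r_-d\ \text{ if }j=i. \tag{16}
$$

In particular, a path between the two phases must leave $\Omega$. It then exceeds the minimal loss by at least $\delta^2m/2$. Let $\mathcal I_i$ be the interval of $\beta$ that corresponds to $|t-i|\le1/3$.

**Proof of (b):** Let $T\le1$, and let $\zeta$ have i.i.d. $N(0,T/2d)$ entries. Jensen's inequality gives

$$
Z=\mathbb E\,e^{-d(\mathcal L(\theta_0+\zeta)-\|\zeta\|^2)/T}\ge e^{-d\,\mathbb E\mathcal L(\theta_0+\zeta)/T}.
$$

The perturbation leaves the mean of $\boldsymbol W$ unchanged. The deviation of $\boldsymbol W$ is a sum of products that each contain a layer of $\zeta$, so its mean squared Frobenius norm is $O(Td)$. Thus $\mathbb E\mathcal L(\theta_0+\zeta)\le\mathcal L(\theta_0)+CTd$.

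Outside $\Omega$ we have

$$
e^{-d\mathcal L/T}\le e^{-d(1/T-1)(e(t)+3\delta^2m/4)}\,e^{-d\mathcal L}.
$$

Since $\mathcal L\ge c\|\theta\|^2-Cd$, our normalization of $\mathrm d\theta$ gives $\int e^{-d\mathcal L}\mathrm d\theta\le e^{Cd^2(1+\log(1/T))}$. Combining the bounds,

$$
\mathbb P(\Omega^c)\le\exp\Big(-\frac{\delta^2md}{2T}+Cd^2\big(1+\log(1/T)\big)\Big)\le e^{-cd^2/T} \tag{17}
$$

for all $T\le T_0$, with $T_0>0$ independent of $d$. Together with (15), this proves (b).

**Proof of (a):** The probability of $\{R\ge r_+d\}$ is continuous in $\gamma$. By (16) and (17), it is close to $1$ at $t=i-1/3$ and close to $0$ at $t=i+1/3$. Choose $\gamma_d$ in between at which it equals $1/2$. There, $\mathbb P(R\le r_-d)\ge1/4$.

Now use $Z(\gamma)/Z(\gamma_d)=\langle e^{-d(\gamma-\gamma_d)R/T}\rangle_{\gamma_d}$. Restrict the average to $\{R\le r_-d\}$ if $\gamma>\gamma_d$, and to $\{R\ge r_+d\}$ otherwise. For all $\gamma>0$ this gives

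$$
\tilde f_d(\gamma)\le\tilde f_d(\gamma_d)+\min_\pm r_\pm(\gamma-\gamma_d)+\frac{T\log4}{d^2}.
$$

Take any subsequence with $\tilde f_d\to\tilde f$, and a further one with $\gamma_d\to\gamma_*$. The left derivative of $\tilde f$ at $\gamma_*$ is at least $r_+$, and the right derivative is at most $r_-$. By (2), this proves (a).

**Proof of (c):** At $\gamma_d$, take a test function $\phi$ that is piecewise linear in $\sqrt R$, equal to $0$ for $R\le r_-d$ and to $1$ for $R\ge r_+d$. Its variance is at least $1/8$. The rescaling of Sec. I.B has bounded factors, so $|\nabla\phi|^2\le C/d$ in the original parameters. By (16), the gradient vanishes almost everywhere on $\Omega$.

The spectral gap is the infimum of $(T/d)\langle|\nabla\phi|^2\rangle/\operatorname{Var}\phi$ over nonconstant functions. By (17), it is at most $e^{-cd^2/T}$ for large $d$. ∎
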